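\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}_N}
\newcommand{\cB}{\mathcal{B}_N}
\newcommand{\cC}{\mathcal{C}_N}
\newcommand{\cI}{\mathcal{I}_N}
\newcommand{\cX}{\mathcal{X}_N}
\newcommand{\cE}{\mathcal{E}_N}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title[Localized null controllers for the FDM plate]{Localized Null Controllers for Finite Difference Approximations of Structurally Damped Plate Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the five-point finite difference semi-discretization of a hinged, structurally damped plate on a square. Geredeli, Givens and Zytoon proved that this system is null controllable, uniformly in the mesh size $h$, when the control acts at every node. We let the control act on an arbitrary nonempty open set. For all sufficiently fine meshes, an initial state can be steered exactly to zero if and only if its components are orthogonal to those eigenvectors of the five-point matrix with eigenvalue $4/h^2$ that vanish at the controlled nodes. For small $T$, all such states are steered to zero in time $T$ at a cost of at most $\exp(CT^{-1}|\log T|^2)$, uniformly in $h$. This rate is optimal, up to the constant $C$, if the closure of the control region misses a diagonal billiard path, and in particular for every region of small diameter. At most $O(1/h)$ additional controlled nodes remove the orthogonality condition.
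\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Structural damping gives the plate equation the smoothing properties of a parabolic equation. The natural steering problem is therefore null controllability, and its difficulty is measured by the minimal energy needed to bring a unit state to rest in time $T$. If the control acts on the whole plate, the problem is solvable \cite{LT} and the minimal energy is of order $T^{-3/2}$ as $T\to0$ \cite{AL,Tr}. If the control is confined to an open subset, null controllability persists \cite{Mi1} by the method of Lebeau and Robbiano \cite{LR}, and the argument of \cite{Mi2} bounds the minimal energy by $e^{C/T}$.

For a numerical scheme one asks for such bounds uniformly in the mesh size $h$. Geredeli, Givens and Zytoon \cite{GGZ} obtained the rate $T^{-3/2}$ for the finite difference method (FDM) on a square, with a control at every node. Their proof uses a theorem of Triggiani \cite{Tr}, which requires the Kalman rank condition with an index independent of $h$. For a localized control this approach is unavailable, because each power of the generator enlarges supports by only one grid step.

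In two dimensions the rank condition can even fail. An example of Kavian, reported in \cite{Zu}, is an eigenvector of the five-point matrix with eigenvalue $4/h^2$ that is supported on a diagonal of the square. No control located away from the diagonal affects it. Accordingly, the results we know for discrete parabolic equations in several dimensions with general control regions concern a relaxed problem. Boyer, Hubert and Le Rousseau \cite{BHL} steer to zero the modes with eigenvalue below $\varepsilon/h^2$, for a small $\varepsilon$, and leave an exponentially small remainder in the other modes. A remainder is also present in \cite{BL} and in the recent works \cite{BJW,LW1}. In one dimension, exact uniform results go back to L\'opez and Zuazua \cite{LZ}. Also in one dimension, L\"u and Wang \cite{LW2} remove the remainder by a short-time finite dimensional control, and we follow this general plan. Qualitative controllability of grid graphs is studied in \cite{NP}.

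Our goal is to extend the theorem of \cite{GGZ} to an arbitrary open control region, with no geometric condition on that region. The results concern the space semi-discretization on uniform grids of a square, for every damping constant $\rho>0$ and all sufficiently small $h$. The contributions are the following.

\medskip
\textbf{(i) The null controllable states:} We prove that the only obstruction to exact null controllability comes from eigenvectors with the single eigenvalue $4/h^2$ that vanish at the controlled nodes (Theorem \ref{thm:main}). On an $n\times n$ grid they impose at most $2n$ linear conditions on the $2n^2$ unknowns. Their number is computed from an explicit graph, and at most $n$ additional controlled nodes remove them all (Corollary \ref{cor:all}).

\medskip
\textbf{(ii) A mesh-uniform bound on the minimal energy:} Every state that can be steered to zero at all can be steered to zero in time $T\le 1/e$ at a cost of at most $\exp(CT^{-1}|\log T|^2)$, with $C$ independent of $h$. The main new ingredient is a unique continuation estimate for the five-point stencil that covers every eigenvalue other than $4/h^2$ (Proposition \ref{prop:uc}).

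\medskip
\textbf{(iii) Optimality:} Suppose that the controlled nodes are exactly those in a region whose closure misses a diagonal billiard path. Any region whose diameter is at most a third of the side of the square has this property. Then the factor $|\log T|^2$ cannot be improved as $T\to0$ (Theorem \ref{thm:lower}). More precisely, the logarithm of the minimal energy has order $1/T$ when $h$ is below a small multiple of $T/|\log T|$, and order $|\log T|/h$ when $h$ is above a large multiple of it. Thus, in contrast with \cite{GGZ}, the scheme does not inherit the blow up rate of the PDE uniformly in $h$.

\medskip
\textbf{Plan of the Paper.} The rest of this section describes the model and recalls the result of \cite{GGZ}. Section 2 treats the eigenvalue $4/h^2$, duality and the low frequencies. Section 3 states the main theorem and derives it from the unique continuation estimate, which is proved in Section 4. Section 5 gives the lower bounds by means of two test solutions, and Section 6 concludes.

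\medskip
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of a matrix, and $\|\cdot\|_{L^2(0,T)}$ is the corresponding norm of a vector valued function of time. Passing to discrete $L^2(\Omega)$ norms multiplies states and controls by the same factor $h$, so it changes none of our estimates. The positive constants $c,C$ may vary from line to line. Unless stated otherwise, they depend only on the data $a,\rho,G$ introduced next, as does the meaning of ``$h$ small''.

Let $\Omega=(0,a)^2$, let $\rho>0$, and let $G\subset\Omega$ be nonempty and open. The controlled plate is
\[
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t=\mathbf 1_Gu\ \text{ in }\Omega\times(0,T),\qquad \omega=\Delta\omega=0\ \text{ on }\partial\Omega\times(0,T).
\]
Put $h=a/(n+1)$ and $N=n^2$. We identify $\R^N$ with the functions on the nodes $x\in\{1,\dots,n\}^2$, extended by zero to the boundary nodes. The node $x$ is located at $hx$. The five-point matrix is
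\[
D_N=4h^{-2}(I-P),\qquad Pg(x)=\tfrac14\sum_{y\sim x}g(y),
\]
where the sum is over the four neighbors of $x$. Let $G_N$ be any set of nodes such that
\begin{equation}\label{GN}
G_N\supset\{x:\ hx\in G\},
\end{equation}
and let $\chi$ be multiplication by the indicator function of $G_N$. In the variables $v=-\Delta\omega$, $w=\omega_t$, the FDM system for $Y=[v,w]\in\R^{2N}$ is
\begin{equation}\label{FDM}
Y'=\cA Y+\cB u,\quad Y(0)=Y_0,\qquad
\cA=\begin{bmatrix}0&D_N\\-D_N&-\rho D_N\end{bmatrix},\quad
\cB=\begin{bmatrix}0\\ \chi\end{bmatrix}.
\end{equation}
We consider the following problem.

\medskip
\textbf{NC:} \emph{Given $T>0$ and $Y_0$, find $u\in L^2(0,T;\R^N)$ for which the solution of \eqref{FDM} satisfies $Y(T)=0$.}

\medskip
Our point of departure is the following result, stated in \cite{GGZ} for $\rho\ne2$.

\begin{theorem}[{\cite[Theorem 3.1]{GGZ}}]\label{thm:GGZ}
If $\chi=I$, then for small $T>0$ and every $Y_0$ the problem \textbf{NC} has a solution with $\|u\|_{L^2(0,T)}\le CT^{-3/2}\|Y_0\|$, where $C$ does not depend on $N$.
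\end{theorem}

\section{\textbf{Preliminaries}}

Set $m=2(n+1)=2a/h$ and $\theta=2\pi/m$. The vectors $s_{k,l}(i,j)=\sin(ki\theta)\sin(lj\theta)$, $1\le k,l\le n$, form an orthogonal basis of $\R^N$. They satisfy $Ps_{k,l}=p(k\theta,l\theta)s_{k,l}$, where
\begin{equation}\label{symbol}
p(\xi)=\frac{\cos\xi_1+\cos\xi_2}{2}=\cos\frac{\xi_1+\xi_2}{2}\,\cos\frac{\xi_1-\xi_2}{2}.
\end{equation}
The eigenvalues $\lambda_{k,l}=4h^{-2}\big(\sin^2(k\theta/2)+\sin^2(l\theta/2)\big)$ of $D_N$ obey
\begin{equation}\label{eig}
4a^{-2}(k^2+l^2)\le\lambda_{k,l}\le\min\{\pi^2a^{-2}(k^2+l^2),\,8h^{-2}\}.
\end{equation}
Every grid function extends to a function on the discrete torus $\Z_m^2$ that is odd in each variable. The extension doubles the norm and commutes with $P$. The extension of $s_{k,l}$ has the frequencies $(\pm k\theta,\pm l\theta)$.

We fix $\delta\in(0,1/4)$, depending only on $a$ and $G$, such that for small $h$ there is a node $x_0$ with $hx\in G$ whenever $|x-x_0|_\infty\le\delta m+1$. We write
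\[
Q=\{x:\ |x-x_0|_\infty\le\delta m\}.
\]
The nodes of $Q$ and all their neighbors belong to $G_N$.

\subsection{The eigenvalue $4/h^2$}
Define
\[
\cC=\ker(D_N-4h^{-2}I)=\ker P,\qquad \cI=\{\phi\in\cC:\chi\phi=0\},\qquad \cX=\cI^\perp\times\cI^\perp .
\]
Write $\langle r\rangle=\min(r,m-r)$. Consider the graph with vertices $0,1,\dots,n+1$ that has, for each $(i,j)\in G_N$, an edge joining $|i-j|$ to $\langle i+j\rangle$. Let $\nu_N$ be its number of connected components. Edges preserve parity, so $2\le\nu_N\le n+2$.

\begin{lemma}\label{lem:graph}
The space $\cC$ consists of the vectors
\[
\phi_f(i,j)=(-1)^j\big[f(|i-j|)-f(\langle i+j\rangle)\big],\qquad f:\{0,\dots,n+1\}\to\R,
\]
and $\phi_f=0$ if and only if $f(r)$ depends only on the parity of $r$. Moreover $\dim\cI=\nu_N-2$, and
\begin{equation}\label{graphineq}
\operatorname{dist}(\phi,\cI)\le m^2\|\chi\phi\|\qquad\text{for all }\phi\in\cC .
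\end{equation}
\end{lemma}

\begin{proof}
We have $p(k\theta,l\theta)=0$ exactly when $k+l=n+1$. The functions $f_k(r)=\cos(kr\theta)$, $0\le k\le n+1$, form a basis of the functions on the vertices. A direct computation gives $\phi_{f_k}=-2s_{k,n+1-k}$ for $1\le k\le n$, and $\phi_{f_0}=\phi_{f_{n+1}}=0$. This proves the first two assertions.

Next, $\chi\phi_f=0$ if and only if $f$ is constant on each component of the graph. Hence $\dim\cI=\nu_N-2$. Given $f$, choose a vertex in each component, and let $g$ be constant on the components and equal to $f$ at the chosen vertices. Along an edge $f$ changes by at most $\|\chi\phi_f\|$, so $|f-g|\le(n+1)\|\chi\phi_f\|$. Therefore $\phi_g\in\cI$ and $\|\phi_f-\phi_g\|\le2n(n+1)\|\chi\phi_f\|$.
\end{proof}

\subsection{The minimal energy function and duality}
The spaces $\cX$ and $\cI\times\cI$ are invariant under $\cA$ and $\cA^*$, and the range of $\cB$ lies in $\cX$. Thus, if $\Pi_N$ is the orthogonal projection onto $\cI\times\cI$, then for every control
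\begin{equation}\label{free}
\Pi_NY(T)=e^{T\cA}\Pi_NY_0 .
\end{equation}
In particular \textbf{NC} has no solution unless $Y_0\in\cX$. We define the minimal energy function
\[
\cE(T)=\sup_{Y_0\in\cX,\ \|Y_0\|=1}\ \inf\big\{\|u\|_{L^2(0,T)}:\ Y(T)=0\big\}\in[0,\infty].
\]
It is nonincreasing in $T$. The adjoint system for $Z=[\varphi,\psi]$ is
\begin{equation}\label{adj}
Z'=\cA^*Z=MD_NZ,\qquad M=\begin{bmatrix}0&-1\\1&-\rho\end{bmatrix}.
\end{equation}
Here $Z$ is viewed as an $\R^2$-valued grid function, on which $M$ acts pointwise and $D_N$ componentwise. The matrix $M$ is dissipative and its eigenvalues have negative real parts, so
\begin{equation}\label{decay}
\|e^{sM}\|\le\min\{1,Ce^{-cs}\},\qquad s\ge0 .
\end{equation}
By the standard duality between control and observation, $\cE(T)$ is the least constant such that
\begin{equation}\label{dual}
\|Z(T)\|\le\cE(T)\|\chi\psi\|_{L^2(0,T)}\qquad\text{for all solutions of \eqref{adj} with }Z(0)\in\cX .
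\end{equation}

We will use the dual form of Theorem \ref{thm:GGZ}: all solutions of \eqref{adj} satisfy
\begin{equation}\label{full}
\|Z(T)\|\le CT^{-3/2}\|\psi\|_{L^2(0,T)},\qquad 0<T\le1 .
\end{equation}
Here is a proof for every $\rho>0$. Since $(e^{rM}z)_2=z_2+r(z_1-\rho z_2)+O(r^2|z|)$, we have $\int_0^s(e^{rM}z)_2^2\,dr\ge c\min(s,1)^3|z|^2$. On the eigenspace of $D_N$ for the eigenvalue $\lambda$, the square of the best constant in \eqref{full} is therefore at most $C\lambda e^{-c\lambda T}\min(\lambda T,1)^{-3}$. This is at most $CT^{-3}$ because $\lambda\ge8/a^2$.

\subsection{The low frequencies}
The next lemma combines the partial spectral inequality of \cite{BHL} with the Lebeau--Robbiano method in the form of \cite{Mi1,Mi2}. We include a short proof for the uniform grid.

\begin{lemma}\label{lem:low}
Let $h$ be small and $0<T\le1$. If a solution of \eqref{adj} involves only eigenvalues $\lambda_{k,l}\le\delta^2/h^2$, then $\|Z(T)\|\le e^{C/T}\|\chi\psi\|_{L^2(0,T)}$.
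\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $g(x)=\sum_{|k|\le J}c_ke^{\ii k\theta x}$ with $3\le 2J+1\le\delta m$, and put $d=\lfloor\delta m/(2J+1)\rfloor\ge\delta m/(6J)$. The function $e^{\ii J\theta x}g(x)$ is a polynomial of degree at most $2J$ in $e^{\ii\theta x}$. Interpolate it at $x=y+jd$, $0\le j\le2J$. The corresponding points of the unit circle are at mutual distances at least $4d|j-j'|/m$. Lagrange's formula gives
\[
\max|g|\le\sum_{j=0}^{2J}\frac{(m/2d)^{2J}}{j!\,(2J-j)!}\,|g(y+jd)|\le\Big(\frac{3e}{\delta}\Big)^{2J}\max_j|g(y+jd)| .
\]
Square this and sum over $d$ consecutive values of $y$. As $m/d\le6J/\delta$, the norm of $g$ on $\Z_m$ is at most $e^{CJ}$ times its norm on any interval of at least $\delta m$ points.

Apply this in each variable with $J=\lceil a\mu/2\rceil$, where $1\le\mu\le\delta/h$. By \eqref{eig}, a grid function $g$ that involves only eigenvalues $\lambda_{k,l}\le\mu^2$ satisfies
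\begin{equation}\label{spec}
\|g\|\le e^{C\mu}\|\chi g\| .
\end{equation}
For functions whose eigenvalues are also at most $\delta^2/h^2$, the inequality then holds for every $\mu\ge1$.

\textbf{Step 2:} Let $0<\tau\le T/4$ and $\mu\ge1$. Apply \eqref{full} on $(3\tau,4\tau)$, followed by \eqref{spec}, to the part of $Z$ with eigenvalues at most $\mu^2$. By \eqref{decay}, the remaining part is bounded on this interval by $Ce^{-c\mu^2\tau}\|Z(2\tau)\|$. Hence
\[
\|Z(4\tau)\|\le C\tau^{-3/2}e^{C\mu}\big(\|\chi\psi\|_{L^2(0,T)}+e^{-c\mu^2\tau}\|Z(2\tau)\|\big).
\]
Take $\mu=B/\tau$ with $B\ge1$. The prefactor is at most $e^{C_1B/\tau}$, with $C_1$ independent of $B$. Fix $B$ with $cB\ge3C_1$ and put $\alpha=C_1B$. Then
\[
e^{-2\alpha/\tau}\|Z(4\tau)\|-e^{-4\alpha/\tau}\|Z(2\tau)\|\le e^{-\alpha/\tau}\|\chi\psi\|_{L^2(0,T)} .
\]
The sum over $\tau=2^{-j-2}T$, $j\ge0$, telescopes to $e^{-8\alpha/T}\|Z(T)\|\le C\|\chi\psi\|_{L^2(0,T)}$.
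\end{proof}

\section{\textbf{The FDM Approximation Scheme with Localized Control}}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\rho>0$ and let $G\subset(0,a)^2$ be a nonempty open set. There are $h_0,\kappa,C>0$, depending only on $a,\rho,G$, such that the following holds for $h\le h_0$ and every set $G_N$ satisfying \eqref{GN}.

\textbf{(a)} For every $T>0$, the problem \textbf{NC} is solvable if and only if $Y_0\in\cX$. The space $\cX$ has codimension $2(\nu_N-2)\le2n$ in $\R^{2N}$.

\textbf{(b)} For $0<T\le1/e$,
\begin{equation}\label{tworegimes}
\cE(T)\le
\begin{cases}
\exp(C/T)&\text{if }h\le\kappa T/|\log T|,\\[2pt]
\exp(C|\log T|/h)&\text{if }h>\kappa T/|\log T|.
\end{cases}
\end{equation}
In particular, for such $T$ every $Y_0\in\cX$ has a null controller $u_N^*$ with
\begin{equation}\label{uniform}
\Big(\int_0^T\|u_N^*(t)\|^2\,dt\Big)^{1/2}\le\exp\Big(\frac{C|\log T|^2}{T}\Big)\|Y_0\| .
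\end{equation}
\end{theorem}

The proof rests on an estimate on the discrete torus. Let $\Lambda=(\theta\Z/2\pi\Z)^2$ be the set of its $m^2$ frequencies.

\begin{proposition}\label{prop:uc}
Let $0<\delta<1/4$. There are positive integers $K,m_0$ and a constant $C$, depending only on $\delta$, such that for $m\ge m_0$, $x_0\in\Z_m^2$ and every function $g(x)=\sum_{\xi\in\Lambda}\hat g(\xi)e^{\ii x\cdot\xi}$ on $\Z_m^2$,
\begin{equation}\label{uc}
\max_{\xi\in\Lambda}|p(\xi)|^{Km}|\hat g(\xi)|\le e^{Cm}\max_{0\le k\le2Km}\ \max_{|x-x_0|_\infty\le\delta m}|P^kg(x)| .
\end{equation}
\end{proposition}

The proposition is proved in Section 4.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In view of \eqref{free}, Lemma \ref{lem:graph} and the monotonicity of $\cE$, it suffices to prove \eqref{tworegimes}. We do so through \eqref{dual}, in three steps. We may assume $h\le1/e$.

\medskip
\textbf{Step 1: A quantitative Kalman condition.} Put $L=h^2D_N=4(I-P)$, $\cM=h^2\cA^*=ML$ and $k_0=2Km+1$. We claim that every vector $Z\in\cX$ satisfies
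\begin{equation}\label{kalman}
\|Z\|\le m^{Cm}\,\Theta(Z),\qquad \Theta(Z)=\max_{0\le k\le k_0}\|\cB^*\cM^kZ\| .
\end{equation}
Write $\Theta=\Theta(Z)$, and let $\psi_k$ be the second component of $\cM^kZ$. Then $|\psi_k|\le\Theta$ on $G_N$ and $|L\psi_k|\le8\Theta$ on $Q$, for $k\le k_0$. Moreover,
\[
\begin{bmatrix}L\psi_k\\ \psi_{k+1}\end{bmatrix}=\begin{bmatrix}0&1\\1&-\rho\end{bmatrix}M^kL^{k+1}Z .
\]
The $2\times2$ matrices on the right are invertible. Hence $|L^{k+1}Z|\le C^{k+1}\Theta$ on $Q$ for $k\le2Km$. Expanding $P^k=(I-L/4)^k$, we obtain
\[
|P^kLZ|\le e^{Cm}\Theta\quad\text{on }Q,\qquad 0\le k\le2Km .
\]

Split $Z=Z^c+Z^\perp$, where $Z^c=[\varphi^c,\psi^c]$ is the orthogonal projection onto $\cC\times\cC$. Since $m$ is even, \eqref{symbol} shows that every nonzero value of $|p|$ on $\Lambda$ is at least $\sin^2(\pi/m)\ge m^{-2}$. Apply Proposition \ref{prop:uc} to the odd extensions of the two components of $LZ$. Their Fourier coefficients at frequencies with $p\ne0$ are at most $m^{2Km}e^{Cm}\Theta$. Parseval's identity and the bound $\|L^{-1}\|\le m^2$ give
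\[
\|Z^\perp\|\le m^{Cm}\Theta .
\]
For the other part, note that
\[
\cB^*Z^c=\chi\psi^c,\qquad \cB^*\cM Z^c=4\chi(\varphi^c-\rho\psi^c).
\]
Both vectors have norm at most $\Theta+C\|Z^\perp\|$, so $\|\chi Z^c\|\le m^{Cm}\Theta$. The vectors $\varphi^c,\psi^c$ are orthogonal to $\cI$, because $Z\in\cX$. Thus \eqref{graphineq} gives $\|Z^c\|\le m^2\|\chi Z^c\|$, and \eqref{kalman} follows.

\medskip
\textbf{Step 2: Observation of the initial state.} We claim that solutions of \eqref{adj} with $Z(0)\in\cX$ satisfy
\begin{equation}\label{initial}
\|Z(0)\|\le(m/T)^{Cm}\|\chi\psi\|_{L^2(0,T)},\qquad 0<T\le1 .
\end{equation}
Let $y(s)=\cB^*e^{s\cM}Z(0)=\chi\psi(h^2s)$, and let $q(s)=\sum_{k\le J}q_ks^k$ be its Taylor polynomial of degree $J\ge k_0$. Then $k!\,q_k=\cB^*\cM^kZ(0)$. We have $\|e^{s\cM}\|\le1$ and $\|\cM\|\le\beta:=8\|M\|$, so
\[
\|y(s)-q(s)\|\le\frac{(\beta T)^{J+1}}{(J+1)!}\|Z(0)\|,\qquad0\le s\le T .
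\]
The Legendre polynomial of degree $j$ on $(0,1)$ has norm $(2j+1)^{-1/2}$ and coefficients $\pm\binom jk\binom{j+k}{k}$, of modulus at most $8^j$. Expanding $q(T\,\cdot)$ in these polynomials gives
\[
\|q_k\|\le C_2^J\,T^{-k-1/2}\|q\|_{L^2(0,T)},
\]
with an absolute constant $C_2$. Together with \eqref{kalman} and $T\le1$, this yields
\[
\|Z(0)\|\le m^{Cm}k_0!\,C_2^J\Big(T^{-k_0-1/2}\|y\|_{L^2(0,T)}+\frac{\beta^{J+1}}{(J+1)!}\|Z(0)\|\Big),
\]
where $C$ is the constant of \eqref{kalman}. Take $J=K_1m$, with a fixed integer $K_1>C+2K+1$. By Stirling's formula, the logarithm of the coefficient of $\|Z(0)\|$ on the right is $(C+2K-K_1)m\log m+O(m)$. For small $h$ this coefficient is at most $1/2$, and the term can be absorbed. Since $\|y\|_{L^2(0,T)}\le h^{-1}\|\chi\psi\|_{L^2(0,T)}$, we get \eqref{initial}.

\medskip
\textbf{Step 3: The two regimes.} Let $T\le1/e$, and suppose first that $h\le\kappa T/|\log T|$, where $\kappa\le1$ is to be chosen. Then $h\le T$. As $h|\log h|$ increases on $(0,1/e]$, we also have
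\begin{equation}\label{hlogh}
h|\log h|\le\kappa(2+|\log\kappa|)\,T .
\end{equation}
Apply Lemma \ref{lem:low} on $(T/2,T)$ to the part of $Z$ with eigenvalues at most $\delta^2/h^2$, and \eqref{decay} to the remaining part. This gives
\[
\|Z(T)\|\le e^{C/T}\big(\|\chi\psi\|_{L^2(0,T)}+e^{-c_1T/h^2}\|Z(0)\|\big).
\]
By \eqref{initial} and $h\le T$,
\[
e^{-c_1T/h^2}\|Z(0)\|\le\exp\Big(\frac{C_3h|\log h|-c_1T}{h^2}\Big)\|\chi\psi\|_{L^2(0,T)},
\]
where $c_1,C_3$ do not depend on $\kappa$. By \eqref{hlogh} we can fix $\kappa$ so small that the exponent is negative. This proves the first bound in \eqref{tworegimes}.

If $h>\kappa T/|\log T|$, then $\log(m/T)\le C|\log T|$. The second bound follows from \eqref{initial} and $\|Z(T)\|\le\|Z(0)\|$.
\end{proof}

For arbitrary initial states the theorem has the following consequences.

\begin{corollary}\label{cor:all}
In the setting of Theorem \ref{thm:main}, let $h\le h_0$ and $0<T\le1/e$.

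\textbf{(a)} Every $Y_0\in\R^{2N}$ can be steered to $e^{T\cA}\Pi_NY_0$ by a control satisfying \eqref{uniform}. This terminal state has norm at most $Ce^{-cT/h^2}\|Y_0\|$, and no control produces a terminal state of smaller norm.

\textbf{(b)} The pair $(\cA,\cB)$ satisfies the Kalman rank condition if and only if $\nu_N=2$. In that case every $Y_0\in\R^{2N}$ has a null controller satisfying \eqref{uniform}.

\textbf{(c)} The least number of nodes whose addition to $G_N$ produces the situation of (b) is $\nu_N-2\le n$. They can be chosen in the row $j=1$, and the constant in \eqref{uniform} is unchanged.
\end{corollary}

\begin{proof}
For (a), use a null controller of $(I-\Pi_N)Y_0$, together with \eqref{free} and \eqref{decay}. Part (b) holds because the rank condition is equivalent to the null controllability of all states. For (c), each new node adds one edge, and so lowers $\nu_N$ by at most one. The nodes $(i,1)$ give the edges $\{i-1,i+1\}$, which connect each parity class. Hence one of these nodes lowers $\nu_N$ as long as $\nu_N>2$. The enlarged set still satisfies \eqref{GN}.
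\end{proof}

\section{\textbf{Unique Continuation for the Five-Point Stencil}}

This section proves Proposition \ref{prop:uc}. As in Tur\'an's method for exponential sums \cite{Tu}, we recover one Fourier coefficient with a polynomial that suppresses the other frequencies. Here the polynomial involves both translations and the operator $P$. Distances between frequencies are taken modulo $2\pi$ in the maximum norm, for which $p$ is $1$-Lipschitz.

A \emph{filter} is a finite expression
\[
\Phi(\xi)=\sum_{k\ge0}\sum_{x\in\Z^2}c_{k,x}\,p(\xi)^ke^{\ii x\cdot\xi}.
\]
Its \emph{order} and \emph{width} are the largest $k$ and $|x|_\infty$ that occur, and its \emph{weight} is $[\Phi]=\sum|c_{k,x}|$. Under products, order and width are subadditive and weight is submultiplicative. We have $|\Phi(\xi)|\le[\Phi]$ and
\begin{equation}\label{pairing}
\sum_{\xi\in\Lambda}\Phi(\xi)\hat g(\xi)=\sum_{k,x}c_{k,x}P^kg(x).
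\end{equation}
Let $H(\gamma)=\gamma\log(e/\gamma)$. This function increases on $(0,1]$, and $H(1)=1$.

\begin{lemma}\label{lem:lines}
Let $0<\gamma\le1$. If $\mathcal J$ is a set of at most $\gamma m$ nonzero residues modulo $m$, then
\begin{equation}\label{sines}
\prod_{j\in\mathcal J}|\sin(\pi j/m)|^{-1}\le e^{H(\gamma)m}\le e^m .
\end{equation}
Further, let $\eta\in\Lambda$, $S\subset\Lambda$ and $b\in\Z^2$, and suppose that $b\cdot(\xi-\eta)$ takes at most $\gamma m$ values modulo $2\pi$ on $S$. Then there is a filter $R$ of order $0$, width at most $\gamma|b|_\infty m$ and weight at most $e^{H(\gamma)m}$, such that $R(\eta)=1$ and $R(\xi)=0$ for all $\xi\in S$ with $b\cdot(\xi-\eta)\not\equiv0$.
\end{lemma}

\begin{proof}
Take representatives with $|j|\le m/2$, so that $|\sin(\pi j/m)|\ge2|j|/m$. The $l$-th smallest of the numbers $|j|$ is at least $l/2$. If $\mathcal J$ has $k\ge1$ elements, the product is thus at most $m^k/k!\le(em/k)^k=e^{H(k/m)m}$. This proves \eqref{sines}. If $j\theta$, $j\in\mathcal J$, are the nonzero values of $b\cdot(\xi-\eta)$ on $S$, take
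\[
R(\xi)=\prod_{j\in\mathcal J}\frac{e^{\ii b\cdot(\xi-\eta)}-e^{\ii j\theta}}{1-e^{\ii j\theta}} .
\]
Its weight is at most the product in \eqref{sines}.
\end{proof}

\subsection{Frequencies away from the zero set of $p$}
A piece of length $r$ of a level curve of $p$, slightly thickened, is covered by $O(r^{3/2}m)$ parallel lattice lines. Removing these lines costs a weight $e^{o(r)m}$, whereas localizing to distance $r$ gains a factor $e^{-crm}$. This is the basis of the next lemma.

\begin{lemma}\label{lem:regular}
Let $\varepsilon_0>0$. There are $K_0,C,m_0$, depending only on $\delta$ and $\varepsilon_0$, with the following property. For $m\ge m_0$ and $\eta\in\Lambda$ with $|p(\eta)|\ge\varepsilon_0$, there is a filter $\Phi$ of width at most $\delta m$, order at most $K_0m$ and weight at most $e^{Cm}$ such that
\[
\Phi(\eta)=1,\qquad|\Phi|\le\frac1{2m^2}\quad\text{on }\Lambda\setminus\{\eta\}.
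\]
\end{lemma}

\begin{proof}
By compactness, it suffices to treat the points $\eta$ in some neighborhood, independent of $m$, of a fixed $\xi^*\in(\R/2\pi\Z)^2$ with $p(\xi^*)\ne0$. The constants may depend on $\xi^*$. We first choose a radius $r$, then a tolerance $\varepsilon$, and finally take $m$ large.

\textbf{Step 1: A rational direction.} For $0<r<1$ let
\[
\Sigma_r=\{\xi:\ |\xi-\xi^*|_\infty\le2r,\ p(\xi)=p(\xi^*)\}.
\]
We claim that there is $b\in\Z^2$ with coprime entries such that
\begin{equation}\label{direction}
|b|_\infty\le r^{-1/2},\qquad|b\cdot(\xi-\xi^*)|\le C_*r^{3/2}\quad\text{on }\Sigma_r,
\end{equation}
where $C_*\ge1$ is independent of $r$, and $\zeta=\xi-\xi^*$ is represented in $[-2r,2r]^2$.

If $\nabla p(\xi^*)=0$, then $\xi^*$ is $(0,0)$ or $(\pi,\pi)$, because $p(\xi^*)\neq0$. In that case $\Sigma_r=\{\xi^*\}$, and $b=(1,0)$ works. Otherwise, by symmetry, assume $|\partial_1p(\xi^*)|\ge|\partial_2p(\xi^*)|$. Put $\alpha=-\partial_2p(\xi^*)/\partial_1p(\xi^*)\in[-1,1]$. Taylor's formula gives $|\zeta_1-\alpha\zeta_2|\le Cr^2$ on $\Sigma_r$. By Dirichlet's approximation theorem there are coprime integers $q,q'$ with $1\le q\le r^{-1/2}$ and $|q\alpha-q'|\le r^{1/2}$. Then $|q'|\le q$, and $b=(q,-q')$ satisfies \eqref{direction}, since
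\[
b\cdot\zeta=q(\zeta_1-\alpha\zeta_2)+(q\alpha-q')\zeta_2 .
\]

Put $\gamma=C_*r^{3/2}$, and fix $r$ so small that
\begin{equation}\label{rchoice}
\gamma\le1,\qquad\gamma|b|_\infty\le\delta/4,\qquad H(\gamma)\le\delta r/100 .
\end{equation}

\textbf{Step 2: Removal of the nearby frequencies.} Let $b^\perp=(-b_2,b_1)$, and choose $b'\in\Z^2$ with $b'\cdot b^\perp=1$. Fix $\gamma'\in(0,\gamma]$ with $\gamma'|b'|_\infty\le\delta/4$. The trigonometric polynomial
\[
W(t)=p(\xi^*+tb^\perp)-p(\xi^*)
\]
is not identically zero. Indeed, it is nonconstant if one entry of $b$ vanishes, and otherwise its mean is $-p(\xi^*)\ne0$. So $W$ has finitely many zeros modulo $2\pi$. By compactness we can fix $\varepsilon\in(0,r]$ with the following two properties:
\begin{itemize}
\item $|b\cdot(\xi-\xi^*)|\le2\gamma$ whenever $|\xi-\xi^*|_\infty\le2r$ and $|p(\xi)-p(\xi^*)|\le2\varepsilon$;
\item the set $\{t:|W(t)|\le3\varepsilon\}$ is covered by finitely many arcs of total length at most $\pi\gamma'$.
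\end{itemize}

Let $\eta\in\Lambda$ with $|\eta-\xi^*|_\infty<\varepsilon$, and set
\[
S=\{\xi\in\Lambda:\ |\xi-\eta|_\infty\le r,\ |p(\xi)-p(\eta)|\le\varepsilon\},\qquad S'=\{\xi\in S:\ b\cdot(\xi-\eta)\equiv0\}.
\]
By the first property, the values of $b\cdot(\xi-\eta)$ on $S$ are multiples of $\theta$ in an interval of length $4\gamma$. For large $m$ there are at most $\gamma m$ of them.

The matrix with rows $b,b'$ has determinant one. Hence each $\xi\in S'$ equals $\eta+tb^\perp$ with $t=b'\cdot(\xi-\eta)$, and $t\equiv0$ only for $\xi=\eta$. The Lipschitz bound on $p$ gives $|W(t)|\le3\varepsilon$. By the second property, $t$ takes at most $\gamma'm$ values on $S'$ when $m$ is large.

Apply Lemma \ref{lem:lines} to $(S,b,\gamma)$ and to $(S',b',\gamma')$, and let $R$ be the product of the two filters. By \eqref{rchoice}, $R$ has width at most $\delta m/2$, and
\[
[R]\le e^{\delta rm/50},\qquad R(\eta)=1,\qquad R=0\ \text{ on }S\setminus\{\eta\}.
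\]

\textbf{Step 3: Damping of the other frequencies.} Let $d=\lceil10/r\rceil\le11/r$ and $F(t)=d^{-1}\sum_{j=0}^{d-1}e^{\ii jt}$. Then $|F|\le1$, and $|F(t)|\le\pi/(d|t|)<e^{-1}$ for $r\le|t|\le\pi$. Put $k=\lfloor\delta m/(2d)\rfloor$, so that $k\ge\delta rm/25$ for large $m$. Fix an integer $l$ with $l\varepsilon^2/4\ge\delta r/25$, and define
\[
\Phi(\xi)=R(\xi)\,\big(F(\xi_1-\eta_1)F(\xi_2-\eta_2)\big)^k\,\Big(1-\tfrac14\big(p(\xi)-p(\eta)\big)^2\Big)^{lm}.
\]
This filter has width at most $\delta m$, order $2lm$ and weight at most $2^{lm}[R]$. It equals $1$ at $\eta$ and vanishes on $S\setminus\{\eta\}$. The last two factors have modulus at most one, and at each point of $\Lambda\setminus S$ one of them has modulus at most $e^{-\delta rm/25}$. Thus $|\Phi|\le e^{-\delta rm/50}\le1/(2m^2)$ on $\Lambda\setminus S$ for large $m$.
\end{proof}

\subsection{Frequencies near the zero set of $p$}
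The set $\{p=0\}$ consists of two lines, along which the function $W$ above would vanish identically. Near these lines we use interpolation in the variable $p$ instead. Put $\varepsilon_1=\delta^2/16$.

\begin{lemma}\label{lem:critical}
Let $m\ge12/\delta$, and let $\eta\in\Lambda$ with $E=p(\eta)\ne0$. There is a filter $\Phi$ of width at most $\delta m$, order at most $2m$ and weight at most $(e^7/E^2)^m$, such that $\Phi(\eta)=1$ and $\Phi(\xi)=0$ for all $\xi\in\Lambda\setminus\{\eta\}$ with $|p(\xi)|\le\varepsilon_1$.
\end{lemma}

\begin{proof}
By \eqref{symbol}, a frequency with $|p(\xi)|\le\varepsilon_1$ lies in one of the sets
\[
S_\pm=\big\{\xi\in\Lambda:\ \big|\cos\tfrac{\xi_1\pm\xi_2}{2}\big|\le\delta/4\big\}.
\]
On $S_\pm$ the number $\xi_1\pm\xi_2$ is within $\pi\delta/4$ of $\pi$ modulo $2\pi$, so it takes at most $\delta m/4+1\le\delta m/3$ values. Lemma \ref{lem:lines} with $b=(1,\pm1)$ gives filters $R_\pm$ of width at most $\delta m/3$ and weight at most $e^m$. They equal $1$ at $\eta$ and vanish on $S_\pm\setminus\Lambda_\pm$, where
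\[
\Lambda_\pm=\{\eta+j\theta(1,\mp1):\ j\in\Z_m\}.
\]
It remains to remove the points of these two lines other than $\eta$.

Write $\eta=\theta(k_1,k_2)$ with integers $k_1,k_2$. Put $A_\pm=\cos(\pi(k_1\pm k_2)/m)$ and $j_\pm=k_1\mp k_2$. Then $E=A_+A_-$, so $|A_\pm|\ge|E|$. By \eqref{symbol},
\begin{equation}\label{online}
E-p\big(\eta+j\theta(1,\mp1)\big)=2A_\pm\sin\frac{\pi j}{m}\,\sin\frac{\pi(j+j_\pm)}{m}.
\end{equation}
Define
\[
q_\pm(\xi)=\prod_{\xi'\in\Lambda_\pm,\ p(\xi')\ne E}\frac{p(\xi)-p(\xi')}{E-p(\xi')} .
\]
These filters have width $0$ and order at most $m$. Each numerator has weight at most $2$. Hence \eqref{online} and two applications of \eqref{sines} give $[q_\pm]\le(e^2/|E|)^m$.

By \eqref{online}, each line contains at most one point $\xi\ne\eta$ with $p(\xi)=E$, and such a point has $\xi_1\not\equiv\eta_1$. Lemma \ref{lem:lines} with $b=(1,0)$ and $\gamma=2/m$ removes these points by a filter $R_0$ of width at most $2$ and weight at most $e^m$. The product $\Phi=R_+R_-R_0\,q_+q_-$ has the required properties.
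\end{proof}

The weight in Lemma \ref{lem:critical} is large when $E$ is small. The factor $|p|^{Km}$ in \eqref{uc} compensates for this.

\begin{proof}[Proof of Proposition \ref{prop:uc}]
By translation we may take $x_0=0$. Let $K_0$ be given by Lemma \ref{lem:regular} with $\varepsilon_0=\varepsilon_1/2$. Fix an integer $K\ge\max(K_0,2)$ such that $e^7\varepsilon_1^{-2}2^{2-K}\le e^{-1}$. Let $U$ be the left side of \eqref{uc}, and let $V$ be the double maximum on the right side. We may assume $U>0$. Choose $\eta$ at which $U$ is attained, and put $E=p(\eta)\ne0$.

If $|E|\ge\varepsilon_1/2$, take $\Phi$ from Lemma \ref{lem:regular}, and apply \eqref{pairing} to the filter $p^{Km}\Phi$. This gives $U\le e^{Cm}V+U/2$.

If $|E|<\varepsilon_1/2$, take $\Phi$ from Lemma \ref{lem:critical}. Apart from $\eta$, only frequencies with $|p(\xi)|>\varepsilon_1$ contribute to \eqref{pairing}, and for them $|\hat g(\xi)|\le\varepsilon_1^{-Km}U$. Therefore
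\[
|\hat g(\eta)|\le(e^7/E^2)^m\big(V+m^2\varepsilon_1^{-Km}U\big).
\]
Multiplying by $|E|^{Km}$, we obtain
\[
U\le e^{7m}V+m^2\Big(e^7\varepsilon_1^{-2}\big(|E|/\varepsilon_1\big)^{K-2}\Big)^mU\le e^{7m}V+m^2e^{-m}U .
\]
In both cases the last term is absorbed for large $m$, and \eqref{uc} follows.
\end{proof}

\section{\textbf{Optimality of the Blow Up Rates}}

On $\overline\Omega$ define $d_1(z)=|z_1-z_2|$ and $d_2(z)=\min(z_1+z_2,\,2a-z_1-z_2)$, and put
\[
\Gamma_\sigma=\{d_1=\sigma\}\cup\{d_2=\sigma\},\qquad0\le\sigma\le a .
\]
These are the \emph{diagonal billiard paths} of the square: the two diagonals, and the inscribed rectangles with sides of slope $\pm1$. The functions $d_1,d_2$ are $\sqrt2$-Lipschitz. Hence, if $\operatorname{diam}G\le a/3$, their values on $\overline G$ cannot cover $[0,a]$, and $\overline G$ misses some $\Gamma_\sigma$.

\begin{theorem}\label{thm:lower}
Let $\rho>0$, let $G_N=\{x:hx\in G\}$, and suppose that $\overline G\cap\Gamma_\sigma=\emptyset$ for some $\sigma\in[0,a]$. There are $c,\kappa',T_1>0$ and $h_1\in(0,h_0]$ such that, for $h\le h_1$ and $T\le T_1$,
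\begin{align}
\cE(T)&\ge\exp(c|\log T|/h)&&\text{if }h\ge\kappa'T/|\log T|,\label{lower1}\\
\cE(T)&\ge\exp(c/T)&&\text{if }h\le T.\label{lower2}
\end{align}
Consequently, for small $T$,
\begin{equation}\label{sharp}
\exp\Big(\frac{c|\log T|^2}{T}\Big)\le\sup_{h\le h_0}\cE(T)\le\exp\Big(\frac{C|\log T|^2}{T}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We test \eqref{dual} on two solutions.

\medskip
\textbf{Step 1: Proof of \eqref{lower1}.} There is $d>0$ such that $|d_1-\sigma|\ge2d$ and $|d_2-\sigma|\ge2d$ on $G$. Assume $h<d$ and $n\ge2$. Let $f$ be the indicator function of the vertex $\lfloor\sigma/h\rfloor$. By Lemma \ref{lem:graph}, $\phi_f$ is a nonzero element of $\cC$. It is an eigenvector of Kavian's type, and we modulate it by setting
\[
\phi(i,j)=\cos(i\theta)\,\phi_f(i,j).
\]
We have $\cos(i\theta)s_{k,l}=\frac12(s_{k-1,l}+s_{k+1,l})$, where $s_{0,l}=s_{n+1,l}=0$. Hence $\phi$ is a nonzero combination of the $s_{k,l}$ with $k+l\in\{n,n+2\}$. For these indices, $0<|p(k\theta,l\theta)|\le\theta=\pi h/a$. It follows that
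\[
\phi\perp\cC,\qquad\|P^k\phi\|\le(\pi h/a)^k\|\phi\| .
\]
A grid step changes $d_1$ and $d_2$ by at most $h$. So at each point of the support of $P^k\phi$, one of them is within $(k+1)h$ of $\sigma$. Thus $\chi P^k\phi=0$ for $k\le d/h$.

The solution of \eqref{adj} with $Z(0)=[\phi,0]\in\cX$ is
\[
Z(t)=e^{4th^{-2}M}\sum_{k\ge0}\frac{(-4th^{-2}M)^k}{k!}P^kZ(0).
\]
By \eqref{decay} and $k!\ge(k/e)^k$, for small $T$ and $0\le t\le T$ we get
\[
\|\chi Z(t)\|\le\sum_{k>d/h}\frac{(CT/h)^k}{k!}\|Z(0)\|\le\sum_{k>d/h}(C_4T)^k\|Z(0)\|\le2(C_4T)^{d/h}\|Z(0)\| .
\]
On the other hand, $\|Z(T)\|\ge e^{-\beta T/h^2}\|Z(0)\|$, with $\beta=8\|M\|$. For small $T$, \eqref{dual} therefore gives
\[
\log\cE(T)\ge\frac{d\,|\log T|}{2h}-\frac{\beta T}{h^2}.
\]
This proves \eqref{lower1} with $\kappa'=4\beta/d$.

\medskip
\textbf{Step 2: Proof of \eqref{lower2}.} As for the heat equation in \cite{Mi2}, we use a Gaussian estimate, which we obtain by the exponential weight method of Davies \cite{Da}. Since $\Gamma_\sigma$ meets $\Omega$, there is a closed disc $B\subset\Omega$ at a distance $d'>0$ from $G$. Let $Z(0)=[\mathbf 1_B,0]$, where $\mathbf 1_B$ is restricted to the grid. By Lyapunov's theorem, $\R^2$ has an inner product with $(Mz,z)_*\le-c|z|_*^2$. For $0<\alpha\le1$, put
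\[
\vartheta(x)=\alpha T^{-1}\operatorname{dist}(hx,B),\qquad X=e^{\vartheta}Z .
\]
For a grid edge $\{x,y\}$, including the edges to boundary nodes, let $\epsilon=(\vartheta(x)-\vartheta(y))/2$ and
\[
U_{xy}=\cosh\epsilon\,\big(X(x)-X(y)\big),\qquad V_{xy}=\sinh\epsilon\,\big(X(x)+X(y)\big).
\]
Since $h\le T$, we have $|\epsilon|\le\alpha h/(2T)\le1/2$. Summation by parts and Young's inequality give
\begin{align*}
\frac12\frac{d}{dt}\sum_x|X(x)|_*^2&=h^{-2}\sum_{\{x,y\}}\big(M(U_{xy}-V_{xy}),\,U_{xy}+V_{xy}\big)_*\\
&\le Ch^{-2}\sum_{\{x,y\}}|V_{xy}|_*^2\le\frac{C\alpha^2}{T^2}\sum_x|X(x)|_*^2 .
\end{align*}
Now $X(0)=Z(0)$, and $\vartheta\ge\alpha d'/T$ on $G_N$. For a small fixed $\alpha$ we conclude that
\[
\|\chi Z(t)\|\le Ce^{(C\alpha^2-\alpha d')/T}\|Z(0)\|\le Ce^{-c/T}\|Z(0)\|,\qquad0\le t\le T .
\]

The solution $\widetilde Z=(I-\Pi_N)Z$ lies in $\cX$ and satisfies $\chi\widetilde Z=\chi Z$. It has the same component along $s_{1,1}$ as $Z$. For small $h$, the scalar product of $\mathbf 1_B$ and $s_{1,1}$ is at least $c\|\mathbf 1_B\|\|s_{1,1}\|$. Since $\lambda_{1,1}\le2\pi^2/a^2$, we get $\|\widetilde Z(T)\|\ge c\|Z(0)\|$. Then \eqref{dual} gives \eqref{lower2} for small $T$.

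\medskip
Finally, for small $T$ there is a mesh size $h=a/(n+1)\le h_1$ between $\kappa'T/|\log T|$ and twice that number. With this $h$, \eqref{lower1} gives the lower bound in \eqref{sharp}. The upper bound is \eqref{uniform}.
\end{proof}

\section{\textbf{Conclusion}}

On sufficiently fine uniform grids of a square, and from any nonempty open region, every null controllable state of the semi-discrete plate is null controllable at a mesh-uniform cost. The remaining states are accounted for by the single eigenvalue $4/h^2$. For regions whose closure misses a diagonal billiard path, the logarithm of the best uniform cost has the exact order $T^{-1}|\log T|^2$ as $T\to0$. The excess over the rate of the PDE comes from slowly spreading modes next to that eigenvalue, and it disappears once $h\le\kappa T/|\log T|$. We do not claim optimality for other regions, and we have not treated discretization in time.

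\end{document}
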